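# Regenerator location problem: A short proof of the facet theorem for disconnecting sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the polytope of the regenerator location problem on a bi-connected, non-complete reachability graph with $n$ nodes. Li and Aneja (2017) proved that the covering inequality of a minimal disconnecting set defines a facet exactly when an associated set $C$ of common cut-vertices is empty. We give a short, self-contained proof. Once a single infeasible placement is adjoined to the face, all of its placements can be reached from one another by switching one node at a time. The dimension is then found by counting nodes, and it equals $n-1-|C|$. This gives both directions of the theorem at once. We also show that the conditions given in the same paper for a lifted inequality to define a facet are not sufficient, and we correct them.

*Keywords:* Regenerator placement; Connected dominating set; Set covering; Facets

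## 1. Introduction

A signal in an optical network degrades with distance and has to be regenerated before it exceeds the optical reach. Regenerators are costly, so the designer wants to install them at few nodes. The relevant data form the *reachability graph* $M=(V,E)$, in which two nodes are adjacent if they can communicate without regeneration.

**Definition 1.** The regenerator location problem (RLP) asks for a smallest set $L\subseteq V$ such that any two non-adjacent nodes of $M$ are joined by a path whose internal nodes lie in $L$.

The RLP is equivalent to the minimum connected dominating set problem (Sen, Murthy, & Bandyopadhyay, 2008), and hence to the maximum leaf spanning tree problem. Fujie (2004) studied the facets of a vertex formulation of the latter. Rahman, Bandyopadhyay, and Aneja (2015) used the equivalent set covering formulation for the RLP. Buchanan, Sung, Butenko, and Pasiliao (2015) studied vertex-cut formulations of fault-tolerant variants. For general set covering polytopes, Balas and Ng (1989) and Cornuéjols and Sassano (1989) gave facet criteria that include inequalities with 0–1 coefficients.

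The main polyhedral result of Li and Aneja (2017, Theorem 2) characterizes the facet-defining covering inequalities of the RLP in terms of cut-vertices. They report that it is equivalent to Theorem 3.9 of Fujie (2004). Their proof imports a two-part facet criterion from Agarwal and Aneja (2012), builds a family of vectors for each part, checks linear independence, and treats necessity separately. The textbook alternative determines the coefficients of an arbitrary hyperplane containing the face, first off the support and then on it. It too needs a separate argument for necessity.

In this paper, we replace these steps with one count. If a set of 0–1 points is connected along the edges of the cube, its dimension is the number of coordinates that vary on it. The vertices of our face are not connected in this way, but they become so when we adjoin one *infeasible* point. The resulting proof uses no facet criterion, rank computation or coefficient elimination, and it does not split into two directions. It also gives the dimension of the face when the face is not a facet.

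The feasible placements that occur in the proof are those of Li and Aneja. Obtaining unit vectors as differences of solutions is standard, and we claim no novelty for the elementary Lemma 1 below. Connectivity of a different auxiliary graph, formed by critical edges, is also a classical tool in facet proofs (Chvátal, 1975; Cornuéjols & Sassano, 1989). Our contribution is the choice of the extra point, which reduces the theorem to Lemma 1. No cited result is used in our proofs.

Section 2 fixes the notation. Section 3.1 proves the facet theorem. Section 3.2, which is not needed for that proof, corrects the result on lifted inequalities. Section 4 concludes.

## 2. Formulation of the RLP

As in Li and Aneja (2017), we assume throughout that $M$ is bi-connected and not complete. Let $n=|V|$. A set $L$ then has the property in Definition 1 exactly when it induces a connected subgraph and every node outside $L$ has a neighbor in $L$. We call such a set *feasible*.

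We identify sets with their incidence vectors and write $\mathcal P$ for the convex hull of the feasible sets. The dimension of a family of sets is that of its affine hull. We write $e_j$ for the $j$th unit vector, $L+j$ for $L\cup\{j\}$, $L-j$ for $L\setminus\{j\}$, and $x(D)$ for $\sum_{i\in D}x_i$.

Feasibility is *monotone*: a superset of a feasible set $L$ is feasible, because each added node has a neighbor in $L$.

A *disconnecting set of nodes* (DSN) is a set $D$ whose removal disconnects $M$. It is *minimal* if no proper subset is a DSN. For any DSN $D$, the set $V\setminus D$ is infeasible, and by monotonicity so are its subsets. Hence

$$x(D)\ge 1 \tag{1}$$

is valid for $\mathcal P$.

## 3. Polyhedral structure

### 3.1. Covering inequalities

Call a family of subsets of $V$ *linked* if any member can be turned into any other by adding or deleting one node at a time, without leaving the family. Call a node *free* in the family if it belongs to some members but not to all.

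**Lemma 1.** *The dimension of a nonempty linked family is the number of its free nodes.*

**Proof.** If $j$ is free, a walk from a member containing $j$ to a member omitting $j$ has a step that deletes $j$. So $e_j$ is a difference of two members. If $j$ is not free, every such difference vanishes in coordinate $j$. The differences therefore span the same space as $\{e_j: j \text{ free}\}$. □

For example, the feasible sets are linked through $V$, and every $V-j$ is feasible because $M$ is bi-connected. Thus $\dim\mathcal P=n$.

Fix a minimal DSN $D$ and put $Z=V\setminus D$. For $i\in D$, let $M_i$ be the subgraph induced by $Z+i$, and let $S_i$ be its set of cut-vertices. Define

$$C=\bigcap_{i\in D}S_i .$$

Bi-connectivity gives $|D|\ge2$, so no node of $D$ lies in every $M_i$. Hence $C\subseteq Z$.

**Theorem 1.** *For a minimal DSN $D$, the face of $\mathcal P$ defined by (1) has dimension $n-1-|C|$. In particular, (1) defines a facet if and only if $C=\emptyset$.*

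**Proof.** Let $\mathcal X$ consist of the feasible sets with exactly one node in $D$, *together with the infeasible set $Z$*. This family is linked: from any other member, add the missing nodes of $Z$ one at a time, then delete the node of $D$ to arrive at $Z$. Since $Z$ is the only member off the hyperplane $x(D)=1$, the face has dimension $\dim\mathcal X-1$. By Lemma 1, it remains to show that the free nodes of $\mathcal X$ are exactly those outside $C$.

By minimality each $M_i$ is connected, while deleting $i$ disconnects it. So every node of $D$ has at least two neighbors in $Z$. Hence $Z+i$ is feasible, and comparing it with $Z$ shows that every $i\in D$ is free.

By monotonicity, a node $j\in Z$ is free exactly when $Z+i-j$ is feasible for some $i\in D$. This set is always dominating, since $j$ has a neighbor in $M_i$ and every node of $D$ has a neighbor in $Z-j$. It is connected exactly when $j\notin S_i$. So $j$ is free exactly when $j\notin C$. □

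The second assertion of Theorem 1 is Theorem 2 of Li and Aneja (2017), under the same hypotheses.

To illustrate, let $M$ be the cycle with nodes $1,\dots,6$ in order. For $D=\{1,4\}$ we have $S_1=\{1,2,6\}$ and $S_4=\{3,4,5\}$, so $x_1+x_4\ge1$ defines a facet. For $D=\{1,3\}$ we have $S_1=\{1,5,6\}$ and $S_3=\{3,4,5\}$. Here $C=\{5\}$, and $x_1+x_3\ge 1$ defines a face of dimension 4.

### 3.2. Lifted inequalities

Suppose now that $j\in C$. By the proof above, every member of $\mathcal X$ contains $C$. Hence the lifted inequality

$$x(D)+x_j\ge2 \tag{2}$$

of Li and Aneja (2017) is valid. Let $\widehat S_k$ be the set of cut-vertices of the graph obtained from $M$ by deleting node $k$. Their Theorem 3 states that (2) defines a facet if and only if

$$|D\cap\widehat S_j|\le2\quad\text{and}\quad |(D+j)\cap\widehat S_k|\le2\ \text{ for all }k\in C-j. \tag{3}$$

We show that (3) is necessary but not sufficient. We first obtain the exact condition by adjoining the same set $Z$.

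Call a node $k\in C$, possibly $j$ itself, *avoidable* if there are distinct $u,v\in D$ for which

$$(Z\setminus\{j,k\})\cup\{u,v\} \tag{4}$$

is feasible. Let $C_j$ be the set of nodes of $C$ that are not avoidable.

**Theorem 2.** *For a minimal DSN $D$ and $j\in C$, the face of $\mathcal P$ defined by (2) has dimension $n-1-|C_j|$. In particular, (2) defines a facet if and only if every node of $C$ is avoidable.*

**Proof.** Let $\mathcal Y$ consist of $Z$ and the feasible sets that satisfy (2) with equality. Then $\mathcal X\subseteq\mathcal Y$. The left side of (2) equals 1 at $Z$, so the face has dimension $\dim\mathcal Y-1$. Let $U$ be the span of the differences of members of $\mathcal Y$. We show that $U$ is spanned by $\{e_k:k\notin C_j\}$.

A member of $\mathcal Y$ that omits some $k\in C$ is not in $\mathcal X$. It therefore has exactly two nodes $u,v$ in $D$ and omits $j$. It is contained in (4), so $k$ is avoidable by monotonicity. Thus every member contains $C_j$, and all vectors of $U$ vanish on $C_j$.

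Conversely, let $k\notin C_j$. There are three cases.

- If $k\notin C$, then $k$ is free in the linked family $\mathcal X$, so $e_k\in U$.
- If $k\in C-j$, a feasible set $L$ of the form (4) and the set $L+k$ both lie in $\mathcal Y$, so $e_k\in U$.
- If $k=j$, subtracting the vector of $Z$ from that of a feasible set (4) gives $e_u+e_v-e_j\in U$. Since $e_u,e_v\in U$ by the first case, $e_j\in U$. □

The necessity of (3) follows. If (2) defines a facet, then for each $k\in C$ some feasible set omits $k$ and has exactly two nodes in $D+j$. That set contains every $r\in\widehat S_k$, because $\{k,r\}$ is a DSN.

To see that (3) is not sufficient, take nine nodes $a,j,b_1,b_2,b_3,1,2,3,4$. Let $M$ be the union of the cycle $(a,1,b_1,j,b_2,2,a)$ and the paths $(a,3,b_3,j)$ and $(a,4,b_3)$. As a cycle with two ears attached, this graph is bi-connected.

Removing $D=\{1,2,3,4\}$ leaves the components $\{a\}$ and $\{j,b_1,b_2,b_3\}$. Each node of $D$ has a neighbor in both, so $D$ is a minimal DSN. We have

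$$S_1=\{1,b_1,j\},\quad S_2=\{2,b_2,j\},\quad S_3=\{3,b_3,j\},\quad S_4=\{4,b_3,j\},$$

and so $C=\{j\}$. Since $\widehat S_j=\{a,1,2\}$, condition (3) holds.

However, $\{j,1\}$, $\{j,2\}$ and $\{j,3,4\}$ are DSNs, as they isolate $b_1$, $b_2$ and $b_3$, respectively. A feasible set omitting $j$ thus has at least three nodes in $D$. Hence $j$ is not avoidable, and (2) defines a face of dimension 7 in a polytope of dimension 9.

The published proof fails where it declares a placement feasible because the placement retains all cut-vertices. In our example, once $j$ is deleted, neither 3 nor 4 is a cut-vertex, yet deleting both isolates $b_3$. The validity of (2), and hence its use as a cutting plane, is unaffected.

## 4. Summary and conclusions

For a bi-connected, non-complete reachability graph and a minimal DSN $D$, adjoining the infeasible placement $V\setminus D$ turns the face $x(D)=1$ into a linked family. Counting its free nodes gives the dimension $n-1-|C|$ of the face, and with it the full facet theorem of Li and Aneja. The same extra point gives the dimension of the lifted face $x(D)+x_j=2$ for $j\in C$, which corrects the published facet condition for that inequality.
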